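# A Note on Comparing Uniform and Discrete Covering Numbers

Claude

*Autonomous unpublished manuscript*

Pontil showed that the uniform covering number of a ball of smooth functions is controlled by its covering number on a finite sample, once the radius is slightly enlarged. We prove this theorem, with the same constant, from one pointwise triangle inequality. The estimate is the classical one behind the Arzelà–Ascoli theorem, and it uses neither compactness nor the linear structure of the function space. We also show that two conditions left implicit in the original statement cannot be dropped, and we apply the result to reproducing kernel Hilbert spaces.

## 1. INTRODUCTION

Fix a compact set $X\subset\mathbb R^n$ and a Hilbert space $\mathcal H$ of continuous real functions on $X$, and put $B_R=\{f\in\mathcal H:\|f\|_{\mathcal H}\le R\}$. An *$\eta$-cover on $S\subseteq X$* of a class $\mathcal F$ is a subset $G\subseteq\mathcal F$ such that for each $f\in\mathcal F$ some $g\in G$ satisfies $|f-g|\le\eta$ throughout $S$. We write $\mathcal N(\mathcal F,\eta)$ for the least size, possibly infinite, of an $\eta$-cover on $X$. We write $\mathcal N_{\mathbf x}(\mathcal F,\eta)$ for the least size of an $\eta$-cover on a sample $\mathbf x=\{x_1,\dots,x_m\}\subseteq X$. The least radius at which the closed balls around the sample points cover $X$ is

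$$\nu(\mathbf x)=\sup_{t\in X}\ \min_{1\le i\le m}\|t-x_i\|.$$

Both covering numbers enter bounds on the gap between empirical and expected error: the first in the work of Cucker and Smale [2], the second in that of Vapnik [7]. The main theorem of Pontil [6] compares them.

**Theorem 1** *Let $\Delta:[0,\infty)\to[0,\infty)$ be nondecreasing, and assume that*

$$|f(x)-f(t)|\le\|f\|_{\mathcal H}\,\Delta(\|x-t\|)\tag{1}$$

*whenever $f\in\mathcal H$, $x,t\in X$ and $\|x-t\|\le\delta$. If $\nu(\mathbf x)\le\delta$ and $\eta>0$, then*

$$\mathcal N\big(B_R,\eta+2R\Delta(\nu(\mathbf x))\big)\le\mathcal N_{\mathbf x}(B_R,\eta)\le\mathcal N(B_R,\eta).\tag{2}$$

The statement in [6] does not mention that $\Delta$ is nondecreasing or that $\nu(\mathbf x)\le\delta$. Its proof uses both conditions, and (2) is false if either is omitted, so recording them does not weaken what is proved there. On the other hand, [6] assumes that $\Delta$ is continuous, that $\Delta(0)=0$ and that $B_R$ is precompact. We need none of these.

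The three-term estimate used below is not new. It is the "$\epsilon/3$" step in the proof of the Arzelà–Ascoli theorem. Bounding the entropy of a function class through a net of its domain goes back at least to Kolmogorov and Tikhomirov [5]; see [4, Lemma 5.2] for a version in learning theory. The closest argument we know is that of Cwikel and Levy [3, Section 2.3], who use the same estimate on arbitrary sets to obtain a quantitative Schauder theorem.

The simplification is modest. The proof in [6], which is the only published proof of Theorem 1 itself that we know, is already short and also passes to a nearby sample point. We remove its intermediate steps and its use of linearity. We do not improve on the classical estimate, and a reader who counts that estimate as a known proof of Theorem 1 should regard this note as matching it.

Section 2 contains the proof and the counterexamples. Section 3 treats spaces with a reproducing kernel.

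## 2. FROM A COVER ON THE SAMPLE TO A COVER ON $X$

Two functions that are close at a sample point stay close nearby, because neither of them changes much.

**Proof of Theorem 1:** A cover on $X$ is a cover on $\mathbf x$, which gives the second inequality. For the first, write $\nu=\nu(\mathbf x)$ and let $f,g\in B_R$ satisfy $|f-g|\le\eta$ on $\mathbf x$. Each $t\in X$ lies within $\nu\le\delta$ of some $x_i$, so (1) and the monotonicity of $\Delta$ give

$$|f(t)-g(t)|\le\underbrace{|f(t)-f(x_i)|}_{\le R\Delta(\nu)}+\underbrace{|f(x_i)-g(x_i)|}_{\le\eta}+\underbrace{|g(x_i)-g(t)|}_{\le R\Delta(\nu)}.\tag{3}$$

Hence every $\eta$-cover on $\mathbf x$ is an $(\eta+2R\Delta(\nu))$-cover on $X$. QED.

For comparison, the proof in [6] splits the supremum over $X$ into suprema over $m$ balls. From this it derives an inequality on all of $\mathcal H$ between the uniform norm, the sample seminorm and the Hilbert norm. It then applies that inequality to $f-g$ and estimates $\|f-g\|_{\mathcal H}$. Display (3) replaces these steps, and it applies the smoothness hypothesis only to members of the class being covered.

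The extension to other classes in [6, Remark 2] follows from the same display, without a compactness assumption.

**Corollary 1** *Under the hypotheses of Theorem 1, the inequalities (2) hold with $B_R$ replaced by any nonempty bounded set $\mathcal F\subset\mathcal H$, where $R=\inf_{c\in\mathcal H}\sup_{f\in\mathcal F}\|f-c\|_{\mathcal H}$.*

**Proof:** Let $f,g\in\mathcal F$ satisfy $|f-g|\le\eta$ on $\mathbf x$. For $c\in\mathcal H$, apply (3) to $f-c$ and $g-c$, which lie in the ball of radius $\sup_{h\in\mathcal F}\|h-c\|_{\mathcal H}$. The left side does not depend on $c$, so taking the infimum gives $|f-g|\le\eta+2R\Delta(\nu)$ on $X$. Covers now transfer as before. QED.

**Remark 1:** The proof of Theorem 1 applies to any class $\mathcal F$ of real functions on any set $X$. Suppose that each $t\in X$ has a sample point $x_i$ with $|f(t)-f(x_i)|\le\omega$ for all $f\in\mathcal F$. Then (3), with $\omega$ in place of $R\Delta(\nu)$, gives

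$$\mathcal N(\mathcal F,\eta+2\omega)\le\mathcal N_{\mathbf x}(\mathcal F,\eta)\le\mathcal N(\mathcal F,\eta).$$

The same holds for functions with values in a metric space, where $f-g$ is not defined.

**Remark 2:** As noted in [6], the sample in Theorem 1 may be infinite. Replacing it by its closure changes neither $\nu$ nor the covers, since the functions are continuous. The closure is compact, so each $t\in X$ has a nearest point in it, and (3) applies.

### 2.1. The two implicit conditions

One space shows that both conditions are needed. Take $X=[0,1]$ and $\mathbf x=\{0\}$, so that $\nu(\mathbf x)=1$. Let $\mathcal H$ be spanned by $\varphi(t)=t(1-t)$, with $\|c\varphi\|_{\mathcal H}=|c|$, and put $R=1$ and $\eta=1/20$. Every function in $\mathcal H$ vanishes at $0$, while $\varphi$ and $-\varphi$ differ by $1/2$ at $t=1/2$. Therefore

$$\mathcal N_{\mathbf x}(B_1,\eta)=1,\qquad \mathcal N(B_1,\rho)\ge2\quad\text{for }\rho<1/4.\tag{4}$$

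If $x,t\in X$ and $s=|x-t|$, then $s\le x+t\le2-s$, and so

$$|\varphi(x)-\varphi(t)|=s\,|1-x-t|\le s(1-s).$$

Thus (1) holds for each of the following choices.

* $\Delta(s)=s|1-s|+s/20$ and $\delta=1$. Here $\nu(\mathbf x)\le\delta$, but $\Delta$ is not monotone.
* $\Delta(s)=\min\{s,1/20\}$ and $\delta=1/20$. Here $\Delta$ is nondecreasing, but $\nu(\mathbf x)>\delta$.

Both functions are continuous, vanish at $0$ and are positive elsewhere, as [6] requires. In both cases $\eta+2R\Delta(1)=3/20<1/4$, so by (4) the first inequality in (2) fails.

A continuous $\Delta$ that is not monotone can still be used. Its running maximum $\Delta^*(s)=\max_{0\le u\le s}\Delta(u)$ is nondecreasing and also satisfies (1), so Theorem 1 applies with $\Delta^*$ in place of $\Delta$.

## 3. THE CASE OF A REPRODUCING KERNEL

Let $K$ be a continuous, symmetric, positive semidefinite kernel on $X$, and let $\mathcal H$ be its reproducing kernel Hilbert space [1]. This space contains the functions $K_x=K(x,\cdot)$, and $f(x)=(f,K_x)_{\mathcal H}$ for all $f\in\mathcal H$ and $x\in X$. Define

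$$\Delta_K(s)=\sup_{x,t\in X,\ \|x-t\|\le s}\sqrt{K(x,x)+K(t,t)-2K(x,t)}.$$

Since Theorem 1 does not assume that $B_R$ is precompact, it can be used to prove this. The following standard argument recovers [6, Theorem 2] without the eigenfunction expansion used there.

**Theorem 2** *The inequalities (2) hold with $\Delta=\Delta_K$ for every sample, and $B_R$ is compact in the uniform norm.*

**Proof:** The reproducing property and the Cauchy–Schwarz inequality give

$$|f(x)|\le\|f\|_{\mathcal H}\sqrt{K(x,x)},\qquad |f(x)-f(t)|\le\|f\|_{\mathcal H}\sqrt{K(x,x)+K(t,t)-2K(x,t)}.\tag{5}$$

By the second bound, the nondecreasing function $\Delta_K$ satisfies (1) for every $\delta$. This proves the first claim.

Since $K$ is uniformly continuous, $\Delta_K(s)\to0$ as $s\to0$. Given $\eta>0$, compactness of $X$ therefore provides a finite sample with $2R\Delta_K(\nu(\mathbf x))\le\eta$. By the first bound in (5), the vectors $(f(x_1),\dots,f(x_m))$ with $f\in B_R$ form a bounded subset of $\mathbb R^m$. Hence

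$$\mathcal N(B_R,2\eta)\le\mathcal N_{\mathbf x}(B_R,\eta)<\infty,$$

and $B_R$ is totally bounded in the Banach space $C(X)$.

To see that $B_R$ is closed, let $f_k\in B_R$ converge uniformly to $f$. A subsequence converges weakly in $\mathcal H$ to some $g\in B_R$. By the reproducing property it also converges to $g$ pointwise, so $f=g\in B_R$. QED.

## REFERENCES

1. N. Aronszajn, Theory of reproducing kernels, *Trans. Amer. Math. Soc.*, **68** (1950) 337–404.
2. F. Cucker and S. Smale, On the mathematical foundations of learning, *Bull. Amer. Math. Soc.*, **39** (2002) 1–49.
3. M. Cwikel and E. Levy, Estimates for covering numbers in Schauder's theorem about adjoints of compact operators, arXiv:0810.4240 (2008).
4. L.-A. Gottlieb, A. Kontorovich and R. Krauthgamer, Efficient regression in metric spaces via approximate Lipschitz extension, arXiv:1111.4470.
5. A. N. Kolmogorov and V. M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, *Uspekhi Mat. Nauk*, **14**, 2 (1959) 3–86.
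6. M. Pontil, A note on different covering numbers in learning theory, *J. Complexity*, **19** (2003) 665–671.
7. V. N. Vapnik, "Estimation of Dependences Based on Empirical Data", Springer-Verlag, 1982.
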